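# Sharp Asymptotic Generalization Bound of Fisher's Linear Discriminant Analysis Beyond the Homoscedastic Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Tao gave a lower bound on the generalization discrimination power of Fisher's linear discriminant analysis (FLDA) when the dimensionality $D$ and the sample size $N$ satisfy $D/N\to\gamma\in[0,1)$. Their bound is not tight, and it assumes Gaussian classes with a common covariance. We allow unequal covariances, skewness and dependent coordinates, assuming only uniform integrability of the squared one-dimensional marginals. When the squared Mahalanobis radius, divided by $N$, lies asymptotically in an interval $[\rho_-,\rho_+]\subset[0,1)$, we determine the best possible lower bound in terms of $\rho_\pm$ and the population discrimination power $\lambda_i$. It is positive exactly when $4(1-\rho_-)(1-\rho_+)\lambda_i>(\rho_+-\rho_-)^2$. When the radius concentrates, FLDA retains exactly the fraction $(1-\gamma)\lambda_i/(\lambda_i+\gamma)$ of $\lambda_i$. Provided the sample scatter is not asymptotically singular, this concentration is also necessary for the bound of Bian and Tao to hold for all class means.

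## I. Introduction

Fisher's linear discriminant analysis [1], [2] projects labelled data onto the directions that best separate the class means relative to the within-class scatter. It uses only first and second moments, so it is applied to data of every kind. Its high-dimensional theory is mostly confined to specific models.

Consider $c+1$ Gaussian classes with a common covariance and population discrimination power $\sum_{i\le c}\lambda_i$. Bian and Tao [3] wrote the generalization discrimination power of FLDA as $\sum_{i\le c}\delta_i\lambda_i$. After expanding the cosine in their Theorem 1, it states that for $\lambda_i>0$ and $D/N\to\gamma\in[0,1)$,
$$\delta_i\ \ge\ \frac{\big(\sqrt{(1-\gamma)\lambda_i}-\gamma\big)_+^2}{\lambda_i+\gamma}-o(1).\tag{1}$$
This leaves two questions.

1. The bound is not attained, as the exact two-class Gaussian formula [4], [5] shows. For which distributions does that formula, or even (1), remain valid?
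2. Later work treats other structured models, each through its own equations (Section II-C). What can be guaranteed without such a model?

### A. The Contribution of this Paper

We answer both questions in terms of the Mahalanobis distance from an example to its class mean.

Theorem 1 gives the optimal lower bound on $\delta_i$ for each range of this radius, together with the exact threshold below which FLDA can lose all discrimination power. In the setting of [3] it gives the exact limit of $\delta_i$, which strictly exceeds (1) for all $\gamma,\lambda_i>0$. Theorem 2 gives the asymptotic value of $\delta_i$ with no restriction on the radius, and characterizes the distributions for which (1) holds.

As in [3], the number of classes is fixed and the results are asymptotic.

### B. Tools

Orthogonal invariance is not available here, and sample means are not independent of the sample covariance. We use the following standard inequalities instead.

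**Proposition 1** (Burkholder [6], with Hölder's inequality). For martingale differences $d_1,\dots,d_N$ and $r\ge2$,
$$\mathbb E\Big|\sum_j d_j\Big|^r\le C_rN^{r/2-1}\sum_j\mathbb E|d_j|^r .$$

**Proposition 2.** Let $y_j$ be at most $N$ independent integrable random vectors.

(a) (McDiarmid [7].) If changing one $y_j$ changes a function $F$ by at most $L/N$, then $\mathbb P(F>\mathbb EF+s)\le e^{-2Ns^2/L^2}$ for $s>0$.

(b) (Symmetrization and contraction [8].) Let $\mathcal K$ be compact, $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and $\epsilon_j$ be independent random signs. Then
$$\mathbb E\sup_{v\in\mathcal K}\Big|\sum_j\big(\varphi(v^\top y_j)-\mathbb E\varphi(v^\top y_j)\big)\Big|\le4\,\mathbb E\sup_{v\in\mathcal K}\Big|\sum_j\epsilon_jv^\top y_j\Big|.$$

### C. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the semidefinite order, $e_i$ for the coordinate vectors, and $x_+=\max(x,0)$. For matrices, $o(\cdot)$ and $O(\cdot)$ refer to the operator norm. We identify $\mathbb R^D$ with the first $D$ coordinates of any larger space. Dependence on $N$ is suppressed, constants do not depend on $N$, and $N$ is taken large.

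## II. Main Result

### A. Bounding Generalization Discrimination Power

There are $K=c+1$ classes with fixed priors $\pi_k>0$. Class $k$ has a distribution on $\mathbb R^D$ with mean $\mu_k$ and covariance $\Sigma_k$. Put
$$\mu=\sum_k\pi_k\mu_k,\qquad \Sigma=\sum_k\pi_k\Sigma_k\succ0,\qquad S=\sum_k\pi_k(\mu_k-\mu)(\mu_k-\mu)^\top .$$
We consider sequences of problems with $N\to\infty$ and $D/N\to\gamma\in[0,1)$, in which the top eigenvalues $\lambda_1\ge\dots\ge\lambda_c\ge0$ of $\Sigma^{-1}S$ are fixed. Choose $X$ with $X^\top\Sigma X=I$ and $X^\top SX=\operatorname{diag}(\lambda_1,\dots,\lambda_c,0,\dots,0)$.

The training set has $N$ independent examples, $\pi_kN$ of them from class $k$. Let $\widehat\Sigma,\widehat S$ be the matrices $\Sigma,S$ of the empirical distribution, and let $\widehat W$ hold $c$ leading eigenvectors of $\widehat\Sigma^{-1}\widehat S$. The generalization discrimination power is
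$$\Delta(\Sigma,S|\widehat W)=\operatorname{Tr}\big((\widehat W^\top\Sigma\widehat W)^{-1}\widehat W^\top S\widehat W\big)=\sum_{i=1}^c\delta_i\lambda_i ,$$
where $\delta_i$ is the squared length of the projection of $e_i$ on the column space of $X^{-1}\widehat W$. These are the factors studied in [3]. We set $\delta_i=0$ if $\widehat\Sigma$ is singular.

Let $x$ be a random example with label $k$ drawn from the priors, and let $z=X^\top(x-\mu_k)$. Then $\mathbb Ezz^\top=I$, and $\|z\|$ is the Mahalanobis radius. **Throughout the paper we assume**
$$\lim_{s\to\infty}\ \sup_N\sup_{\|u\|=1}\mathbb E\big[(u^\top z)^2\,1\{|u^\top z|>s\}\big]=0.\tag{A}$$
Limits of functions of the training set hold in probability. They hold almost surely under the stronger condition
$$\sup_N\sup_{\|u\|=1}\mathbb E|u^\top z|^{4+\epsilon}<\infty\quad\text{for some }\epsilon>0.\tag{A$'$}$$
For $0\le\rho_-\le\rho_+<1$, the radius condition is
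$$\mathbb P\big(\rho_--\epsilon\le\|z\|^2/N\le\rho_++\epsilon\big)\to1\quad\text{for every }\epsilon>0.\tag{R}$$
We call the case $\rho_-=\rho_+=\gamma$ the *thin-shell condition*. The model of [3] satisfies it and (A′).

To state the bound, let $q_\pm=1/(1-\rho_\pm)$ and define
$$q_0=q_+,\quad t_0=q_+^3,\qquad q_{m+1}=1+\rho_-q_m,\quad t_{m+1}=q_{m+1}^2+\rho_-t_m.\tag{2}$$
The $q_m$ decrease to $q_\infty=q_-$, and the $t_m$ converge to $t_\infty=q_-^3$. Call $(h,\sigma,t)$ *admissible* if some random index $J\in\{0,1,\dots,\infty\}$ satisfies
$$h=\mathbb Eq_J,\qquad \sigma^2\le\operatorname{Var}q_J,\qquad t=\mathbb Et_J .$$
The admissible triples form a compact set. For $\lambda>0$ define
$$\Psi(\lambda,\rho_-,\rho_+)=\min_{(h,\sigma,t)\text{ admissible}}\ \frac{(h\sqrt\lambda-\sigma)^2}{(h\sqrt\lambda-\sigma)^2+(1+\lambda)(t-h^2-\sigma^2)}.\tag{3}$$

**Theorem 1.** *Assume (A) and (R), and let $\lambda_i>0$.*

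*(i) The generalization discrimination power satisfies*
$$\delta_i\lambda_i\ \ge\ \Psi(\lambda_i,\rho_-,\rho_+)\,\lambda_i-o(1).$$

*(ii) For every $(\lambda_i,\rho_-,\rho_+)$, the constant $\Psi$ cannot be increased, even for two classes satisfying (A′). If $\rho_-=0$ or $\Psi=0$, this remains so with equal priors.*

*(iii) $\Psi(\lambda,\rho_-,\rho_+)>0$ if and only if $\lambda>\dfrac{(\rho_+-\rho_-)^2}{4(1-\rho_-)(1-\rho_+)}$. Moreover,*
$$\Psi\ge\frac{(1-\rho_+)\kappa^2}{(1-\rho_+)\kappa^2+(1+\lambda)\rho_+},\qquad \kappa=\Big(\sqrt\lambda-\frac{\rho_+-\rho_-}{2(1-\rho_-)}\big(\sqrt\lambda+\sqrt{1+\lambda}\big)\Big)_+ .\tag{4}$$

*(iv) Under the thin-shell condition,*
$$\delta_i\longrightarrow\Psi(\lambda_i,\gamma,\gamma)=\frac{(1-\gamma)\lambda_i}{\lambda_i+\gamma}.\tag{5}$$

The bound does not involve the priors, the spectrum of $\Sigma$, or the shapes of the individual $\Sigma_k$.

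Behind it lies an exact formula that does not need (R). Call the sequence of problems *stable* if $\mathbb P(\widehat\Sigma\succeq\kappa_0\Sigma)\to1$ for some $\kappa_0>0$. By Lemma 4 below, stability follows from (R). It also follows from the small-ball condition
$$\sup_N\sup_{\|u\|=1}\mathbb P(|u^\top z|\le s_0)<1-\gamma\quad\text{for some }s_0>0.\tag{6}$$

Append the label to the residual, setting $y=(z,e_k/\sqrt{\pi_k})\in\mathbb R^p$ with $p=D+K$. Then $\mathbb Eyy^\top=I$. Consider the equations
$$Q^{-1}=\mathcal A(Q),\qquad \mathcal A(R)=\mathbb E\,\frac{yy^\top}{1+y^\top Ry/N},\tag{7}$$
$$T=Q^2+Q\,\mathcal B(T)\,Q,\qquad \mathcal B(H)=\mathbb E\Big[a^2\,\frac{y^\top Hy}{N}\,yy^\top\Big],\qquad a=\frac1{1+y^\top Qy/N}.\tag{8}$$

Let $M$ be the $D\times K$ matrix with columns $\sqrt{\pi_k}X^\top(\mu_k-\mu)$, and let $\sqrt\pi=(\sqrt{\pi_k})_k$. Since $MM^\top=X^\top SX$ and $M\sqrt\pi=0$, the orthogonal complement of $\sqrt\pi$ has an orthonormal basis $v_1,\dots,v_c$ with $Mv_i=\sqrt{\lambda_i}e_i$. With $\Pi$ the projection of $\mathbb R^p$ onto $\mathbb R^D$, put
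$$\ell_i=(0,-v_i),\qquad b_i=\sqrt{\lambda_i}e_i+\ell_i,\qquad B=[b_1,\dots,b_c],\qquad \Gamma=T-Q(I-\Pi)Q .$$

**Theorem 2.** *Assume (A) and stability. Then (7) and (8) have unique positive definite solutions.*

*(i) If $\lambda_c>0$, then $\delta_i=e_i^\top QB(B^\top\Gamma B)^{-1}B^\top Qe_i+o(1)$.*

*(ii) Let $\gamma>0$, and fix the distributions of the residuals $x-\mu_k$. The following are equivalent, with limits in probability:*

- *the thin-shell condition holds;*
- *the limit (5) holds for every sequence of class means with fixed positive $\lambda_1,\dots,\lambda_c$;*
- *the bound (1) holds for every such sequence.*

### B. Bounding Generalization Error of Binary Classification

For two classes, FLDA classifies $x$ by the sign of $(\widehat\mu_1-\widehat\mu_2)^\top\widehat\Sigma^{-1}\big(x-\tfrac12(\widehat\mu_1+\widehat\mu_2)\big)$. Let $P$ be its error probability given the training set.

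**Corollary 1.** *For two equiprobable classes with $\lambda_1>0$, under (A) and the thin-shell condition,*
$$P\le\frac{\lambda_1+\gamma}{\lambda_1+\gamma+(1-\gamma)\lambda_1^2}+o(1).$$

For homoscedastic Gaussian classes, the same proof recovers the known limit $\Phi\big(-\lambda_1\sqrt{(1-\gamma)/(\lambda_1+\gamma)}\big)$, where $\Phi$ is the standard normal distribution function.

### C. Related Work

The last formula goes back to Deev and Raudys; see [4], [5, Theorem 2.3] and [9]. It contains (5) for two homoscedastic Gaussian classes, and the extension to finitely many such classes is routine. We do not claim that case as new. Regularized classifiers for Gaussian mixtures are analysed in [5], [10]–[12].

The closest non-Gaussian work is that of El Karoui and Kösters [13], who showed that high-dimensional results, including those for discriminant analysis, are sensitive to elliptical departures from normality. Related radial effects appear in portfolio risk [14] and in classification of scale mixtures [15]. Mai and Liao [16] proved Gaussian universality of the ridge square-loss classifier for mixtures with independent factors; see also [17]. We know of no earlier optimal bound over the distributions allowed here, and of no counterpart to the threshold in Theorem 1(iii) or to Theorem 2(ii).

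Deterministic equivalents for sample covariances are usually derived from concentration of quadratic forms or of Lipschitz functions [18]–[20]. Neither is assumed here. Yaskov [18] showed that a thin shell is necessary for the Marchenko–Pastur law, which is a spectral analogue of the necessity in Theorem 2(ii).

Several ingredients of our proof are borrowed. The leave-one-out expansion is classical [21]. Equation (7) has the form of Maronna's scatter equation [22], and we handle it by monotonicity and scaling, as in [19], [23]. The smallest-eigenvalue estimate adapts the small-ball method [24].

## III. Proof of Main Result

We express $\delta_i$ through the inverse of one sample matrix and replace that inverse by deterministic matrices. We then solve an extremal problem for these matrices. The lemmas are proved in Section V.

### A. On $\Delta(\Sigma,S|\widehat W)$

Let $y_1,\dots,y_N$ be the augmented training residuals. Put $\widehat C=\frac1N\sum_jy_jy_j^\top$, $w_i=\Pi\widehat C^{-1}b_i$ and $w=[w_1,\dots,w_c]$.

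**Lemma 1.** *If $\widehat C\succ0$, then $\widehat\Sigma\succeq\lambda_{\min}(\widehat C)\Sigma$, and the column space of $X^{-1}\widehat W$ contains every $w_i$. Hence $\delta_i\|w_i\|^2\ge(e_i^\top w_i)^2$. If $w$ has rank $c$, then $\delta_i=e_i^\top w(w^\top w)^{-1}w^\top e_i$.*

### B. Properties of $\widehat C$

Three elementary facts will be used repeatedly.

**(F1)** There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\|\mathbb E[\varphi yy^\top]\|\le\omega(\mathbb E|\varphi|)$ for every random variable $|\varphi|\le1$. The same holds for each $y_j$. Indeed, (A) passes to $y$ and $y_j$ because the priors are fixed, and one splits the expectation according to whether $|u^\top y|\le s$.

**(F2)** For bounded $\varphi$, $\mathbb E[\varphi^2yy^\top]\succeq(\mathbb E[\varphi yy^\top])^2$. This is Bessel's inequality for the orthonormal coordinates of $y$.

**(F3)** If $R\succeq0$ and $\operatorname{Tr}R\le LN$, then $\mathcal A(R)\succeq\kappa_LI$ for a constant $\kappa_L>0$. Indeed, Markov's inequality and (F1) give $\mathcal A(R)\succeq(1+s)^{-1}(1-\omega(L/s))I$ for large $s$.

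**Lemma 2.** *Fix $\tau\in(0,1]$ and deterministic sets $\mathcal I\subseteq\{1,\dots,N\}$. Let*
$$G=\Big(\tau I+\frac1N\sum_{j\in\mathcal I}y_jy_j^\top\Big)^{-1},\qquad R=\mathbb EG .$$
*Then $\frac12I\preceq R\preceq\tau^{-1}I$, $\ \sup_{\|u\|=1}\mathbb E|u^\top(G-R)u|\to0$, and*
$$R^{-1}=\tau I+\frac1N\sum_{j\in\mathcal I}\mathbb E\frac{y_jy_j^\top}{1+y_j^\top Ry_j/N}+o(1).$$
*Under (A′), $u^\top(G-R)u\to0$ almost surely for deterministic unit vectors $u$.*

**Lemma 3.** *For every $L\ge1$ there is $\nu\in(0,1]$ such that the following hold whenever $L^{-1}I\preceq R\preceq LI$.*

*(a) Let $\tau,\epsilon\ge0$ and $R'\succ0$. If $\tau I+\mathcal A(R)\succeq(1-\epsilon)R^{-1}$ and $\tau I+\mathcal A(R')\preceq(1+\epsilon)R'^{-1}$, then $(1-2\epsilon/\nu)R'\preceq R$.*

*(b) If $\mathcal A(R)\succeq(1-\nu/2)R^{-1}$, then (7) has a solution with $I\preceq Q\preceq2R$.*

Taking $\tau=\epsilon=0$ in (a) shows that (7) has at most one positive definite solution.

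**Lemma 4.** *Each of stability, (6) and (R) implies that (7) has a solution with $\|Q\|=O(1)$. Given such a solution, $\lambda_{\min}(\widehat C)$ exceeds a positive constant with probability at least $1-e^{-\kappa_1N}$, for some $\kappa_1>0$. Under (R),*
$$(q_--o(1))I\preceq Q\preceq(q_++o(1))I .$$

**Lemma 5.** *Suppose $\|Q\|=O(1)$. Then (8) has a unique symmetric solution, and $Q\preceq T\preceq\|Q\|^2Q$. Every symmetric $H$ satisfies*
$$\|H-T\|\le\|Q\|^2\,\|H-Q^2-Q\mathcal B(H)Q\|.\tag{9}$$
*For deterministic bounded vectors $u,v$,*
$$u^\top(\widehat C^{-1}-Q)v\to0,\qquad u^\top(\widehat C^{-2}-T)v\to0 .$$

Since $I-\Pi$ has fixed rank, it follows that
$$e_i^\top w=e_i^\top QB+o(1),\qquad w^\top w=B^\top\Gamma B+o(1).\tag{10}$$

### C. Properties of $Q$ and $T$

Let $\mathcal C$ be the closed convex set of triples $(h,s,t)$ for which some $J$ satisfies $h=\mathbb Eq_J$, $s\le\mathbb Eq_J^2$ and $t\le\mathbb Et_J$.

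**Lemma 6.** *Under (R), for any sequence of unit vectors $u$, every limit point of $(u^\top Qu,\,u^\top Q^2u,\,u^\top Tu)$ lies in $\mathcal C$.*

**Lemma 7.** *Let $(h,\sigma,t)$ be admissible and $\lambda,\epsilon>0$. There is a sequence of two-class problems satisfying (A′) and (R), with $\lambda_1=\lambda$, for which $\delta_1$ is almost surely eventually within $\epsilon$ of the quotient in (3). If $J\in\{0,\infty\}$, the priors can be equal.*

**Lemma 8.** *Suppose $\|Q\|=O(1)$.*

*(a) $\Gamma\succeq0$. If $\lambda_c>0$, then $\lambda_{\min}(B^\top\Gamma B)$ is bounded away from zero.*

*(b) $\mathbb Ea=1-p/N$, and $\dfrac{(\operatorname{Tr}Q)^2}{p\operatorname{Tr}T}\le1-\dfrac pN-\dfrac Np\operatorname{Var}a$.*

### D. Proof of Theorem 1

We first record that
$$q_m-1\le t_m-q_m^2\le q_+^2(q_m-1),\qquad q_m\le t_m\le q_+^2q_m.\tag{11}$$
The first pair holds for $m=0$. At each $m$ it implies the second pair, which by (2) implies the first pair at $m+1$. The case $m=\infty$ follows by taking limits.

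For an admissible triple, (11) gives $t-h^2-\sigma^2\ge h-1\ge0$, and $h=1$ forces $\sigma=0$. So the denominator in (3) is positive, and the minimum exists.

*(i)* Write $\lambda=\lambda_i$, and take the orthonormal vectors
$$u=\frac{b_i}{\sqrt{1+\lambda}},\qquad u'=\frac{\sqrt\lambda\,\ell_i-e_i}{\sqrt{1+\lambda}} .$$
Put $h_N=u^\top Qu$, $\sigma_N=u'^\top Qu$ and $\tilde t_N=u^\top Tu$. Then
$$h_N^2+\sigma_N^2\le u^\top Q^2u,\qquad e_i^\top Qb_i=h_N\sqrt\lambda-\sigma_N,\qquad \ell_i^\top Qb_i=h_N+\sigma_N\sqrt\lambda .$$
Since $I-\Pi\succeq\ell_i\ell_i^\top$,
$$b_i^\top\Gamma b_i\le(1+\lambda)\tilde t_N-(h_N+\sigma_N\sqrt\lambda)^2=(h_N\sqrt\lambda-\sigma_N)^2+(1+\lambda)(\tilde t_N-h_N^2-\sigma_N^2).\tag{12}$$
By Lemma 6, every limit point of the bounded deterministic sequence $(h_N,\sigma_N,\tilde t_N)$ becomes admissible after possibly increasing its last coordinate. Lemma 1, (10) and (12) now give $\delta_i\ge\Psi-o(1)$.

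*(iii)* We have $\operatorname{Var}q_J\le(h-q_-)(q_+-h)$, with equality when $J\in\{0,\infty\}$. So $(h,\sigma)$ ranges exactly over the disc with diameter $[q_-,q_+]\times\{0\}$. On this disc $h\sqrt\lambda-\sigma$ takes positive values, and its minimum is
$$\tfrac12(q_++q_-)\sqrt\lambda-\tfrac12(q_+-q_-)\sqrt{1+\lambda}.$$
Thus $\Psi>0$ exactly when this minimum is positive, that is, when $4q_+q_-\lambda>(q_+-q_-)^2$. This is the stated threshold. The positive part of the minimum equals $q_+\kappa$. By (11),
$$t-h^2-\sigma^2\le(h-q_-)(q_+-h)+q_+^2(h-1)\le q_+^2(q_+-1),$$
and (4) follows.

*(ii)* Apply Lemma 7 to a minimizer in (3). If $\rho_-=0$, then $(q_m,t_m)=(q_\infty,t_\infty)$ for all $m\ge1$, so we may take $J\in\{0,\infty\}$. If $\Psi=0$, the proof of (iii) allows the same choice.

*(iv)* If $\gamma=0$, then $\Psi=1$ and (i) suffices. Let $\gamma>0$ and $q=1/(1-\gamma)$. Lemma 4 gives $Q=qI+o(1)$, so $a\to1/q$ in probability. By (F1), $\mathcal B(q^3I)=q\gamma I+o(1)$. As $q^2+q^3\gamma=q^3$, inequality (9) gives $T=q^3I+o(1)$. Hence (10) becomes
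$$e_i^\top w_j\to q\sqrt{\lambda_i}\,1\{i=j\},\qquad w^\top w\to q^3\operatorname{diag}(\lambda_1+\gamma,\dots,\lambda_c+\gamma).$$
Lemma 1 yields (5). ∎

### E. Proof of Theorem 2

Existence and uniqueness follow from Lemmas 3–5. Part (i) follows from Lemma 1, (10) and Lemma 8(a).

In (ii), the thin-shell condition implies (5), and (5) implies (1). Suppose now that (1) holds for every sequence of means.

Keep the coordinates $z$ and a basis $v_1,\dots,v_c$ fixed. The matrices $Q,T,\Gamma$ do not depend on the means. Let $u_1,\dots,u_c$ be a uniformly random orthonormal frame in $\mathbb R^D$. For $H\in\{Q,\Gamma\}$, since $\|H\|=O(1)$ and $D\to\infty$,
$$u_i^\top Hu_j-1\{i=j\}\operatorname{Tr}H/p\to0,\qquad u_i^\top H\ell_j\to0$$
in mean square. Fix deterministic frames with these limits.

Given $\lambda>0$, choose the means so that $M=\sqrt\lambda\sum_iu_iv_i^\top$. Then all $\lambda_i$ equal $\lambda$. After a rotation of coordinates, part (i) applies with $u_i$ in place of $e_i$. Since $\Gamma\succeq0$ and $\operatorname{Tr}\Gamma=\operatorname{Tr}T+O(1)$, we have $B^\top\Gamma B\succeq(\lambda\operatorname{Tr}T/p-o(1))I$. Lemma 8(b) then gives
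$$\delta_1\le\frac{(\operatorname{Tr}Q)^2}{p\operatorname{Tr}T}+o(1)\le1-\gamma-\frac{\operatorname{Var}a}{\gamma}+o(1).$$

The fraction in (1) tends to $1-\gamma$ as $\lambda\to\infty$. Therefore $\operatorname{Var}a\to0$, and $a\to1-\gamma$ in probability. By (F1), $Q^{-1}=(1-\gamma)I+o(1)$. Finally, $y^\top Qy/N=1/a-1\to\gamma/(1-\gamma)$, so $\|z\|^2/N\to\gamma$ in probability. ∎

## IV. Analytical Evaluations

### A. On the Size of the Bound

The table evaluates the formulas for $\delta_i$ at $\gamma=0.5$, to two decimals.

| $\lambda_i$ | Bound (1), Gaussian | Limit (5), any thin shell | Bound (4), radii in $[0.45,0.55]$ |
|---|---|---|---|
| 0.5 | 0 | 0.25 | 0.13 |
| 1 | 0.03 | 0.33 | 0.20 |
| 5 | 0.21 | 0.45 | 0.31 |

### B. On the Assumptions

*Unequal covariances.* For Gaussian classes, $X^\top\Sigma_kX\preceq I/\pi_k$. Hence (A′) holds, and in class $k$ we have $\|z\|^2/N-\operatorname{Tr}(\Sigma^{-1}\Sigma_k)/N\to0$ in probability. So (5) holds whenever these normalized traces asymptotically agree. For arbitrary covariances, Theorem 1 applies with $\rho_-=0$ and $\rho_+=\gamma/\min_k\pi_k$, provided $\rho_+<1$.

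*Dependent coordinates.* Let $z$ equal $\sqrt2(g,0)$ or $\sqrt2(0,g)$ with equal probabilities, where $g$ is standard Gaussian. Quadratic forms of $z$ do not concentrate in general (see [18]), yet (5) holds.

*Condition (A) cannot simply be omitted.* If $z$ is uniform on $\{\pm\sqrt De_j\}$, its radius is constant. For $\gamma>0$, however, some coordinate is never observed with probability tending to one, so $\widehat\Sigma$ is singular.

*Total failure with a common covariance.* Let $0<\gamma<1/2$. Let $\varsigma=\pm1$ be an equiprobable label, $\chi$ an independent random sign, and $g$ an independent standard Gaussian vector. Take
$$x=\big(\varsigma(\sqrt\lambda+\chi),\ \sqrt2\,1\{\chi=1\}\,g\big).$$
Both classes have covariance $I$, and (R) holds with $[0,2\gamma]$. As in Section V-G, $Q$ acts asymptotically on the span of $\varsigma$ and $\varsigma\chi$ by multiplication, with factor $q=1/(1-2\gamma)$ on $\{\chi=1\}$ and $1$ elsewhere. Hence
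$$e_1^\top Qb_1\to\tfrac12\big((q+1)\sqrt\lambda-(q-1)\big).$$
At $\lambda=\gamma^2/(1-\gamma)^2$, Theorem 2 gives $\delta_1\to0$, although the fraction in (1) is positive.

## V. Proofs of Lemmas and Corollary

### A. Proof of Lemma 1

Let $\bar Z$ have columns $\sqrt{\pi_k}\bar z_k$, where $\bar z_k$ is the mean training residual of class $k$. With $\widehat\Sigma_0=X^\top\widehat\Sigma X$,
$$\widehat C=\begin{pmatrix}\widehat\Sigma_0+\bar Z\bar Z^\top&\bar Z\\ \bar Z^\top&I\end{pmatrix},\qquad \widehat C^{-1}=\begin{pmatrix}I\\-\bar Z^\top\end{pmatrix}\widehat\Sigma_0^{-1}\begin{pmatrix}I&-\bar Z\end{pmatrix}+I-\Pi.\tag{13}$$
Thus $\widehat\Sigma_0^{-1}$ is a principal block of $\widehat C^{-1}$, which proves the first claim. Also $w_i=\widehat\Sigma_0^{-1}(M+\bar Z)v_i$, while
$$X^\top\widehat SX=(M+\bar Z)\Big(\sum_iv_iv_i^\top\Big)(M+\bar Z)^\top .$$
So the $w_i$ span the range of $\widehat\Sigma_0^{-1}X^\top\widehat SX$. That range is spanned by the eigenvectors with nonzero eigenvalues, and so lies in the column space of $X^{-1}\widehat W$. ∎

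### B. Proof of Lemma 2

Clearly $R\preceq\tau^{-1}I$. Operator convexity of the inverse gives $R\succeq(1+\tau)^{-1}I$.

Let $G_j$ be $G$ with $y_j$ omitted, and let $\hat a_j=(1+y_j^\top G_jy_j/N)^{-1}$. For unit $u$, the Sherman–Morrison formula gives
$$d_j:=Nu^\top(G_j-G)u=\hat a_j(u^\top G_jy_j)^2 .$$
The vector $G_ju$ is independent of $y_j$ and has norm at most $1/\tau$. By (A), the $d_j$ are therefore uniformly integrable over $j$, $u$ and $N$. With $\mathbb E_j$ the expectation given $y_1,\dots,y_j$,
$$u^\top(G-R)u=-\frac1N\sum_{j\in\mathcal I}(\mathbb E_j-\mathbb E_{j-1})d_j .$$
Truncating $d_j$ at level $s$ and using orthogonality of martingale differences gives
$$\mathbb E|u^\top(G-R)u|\le s/\sqrt N+2\max_j\mathbb E[d_j1\{d_j>s\}].$$
Letting $N\to\infty$ and then $s\to\infty$ proves the concentration claim. Under (A′), the $d_j$ have bounded moments of some order $r>2$. Proposition 1 gives $\mathbb E|u^\top(G-R)u|^r=O(N^{-r/2})$, and Borel–Cantelli applies.

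Since $\mathbb Ed_j=O(1)$, we also have $\|\mathbb EG_j-R\|=O(1/N)$ and $\sup_{j,u}\mathbb E|u^\top(G_j-R)u|\to0$. Conditioning on $y_j$, we obtain, uniformly in $j$,
$$\mathbb E|y_j^\top(G_j-R)y_j|/N\le o(1)\,\mathbb E\|y_j\|^2/N=o(1).$$
Hence $\mathbb E|\hat a_j-a_j|\to0$ uniformly, where $a_j=(1+y_j^\top Ry_j/N)^{-1}$.

Take expectations in the identity $I=\tau G+\frac1N\sum_{j\in\mathcal I}\hat a_jG_jy_jy_j^\top$. For unit $u,v$, Cauchy–Schwarz and (F1) give
$$\big|\mathbb E[(\hat a_j-a_j)u^\top G_jy_jy_j^\top v]\big|^2\le\mathbb E(u^\top G_jy_j)^2\cdot\omega(\mathbb E|\hat a_j-a_j|)=o(1).$$
By independence, $\mathbb E[a_jG_jy_jy_j^\top]=\mathbb EG_j\cdot\mathbb E[a_jy_jy_j^\top]$. Therefore
$$I=R\Big(\tau I+\frac1N\sum_{j\in\mathcal I}\mathbb E[a_jy_jy_j^\top]\Big)+o(1).$$
Multiply by $R^{-1}$, whose norm is at most 2. ∎

### C. Proof of Lemma 3

By (F3), choose $\nu\in(0,1]$, depending only on $L$ and $\omega$, with $\mathcal A(R)^2\succeq\nu R^{-1}$. For $s\ge1$ and $g\ge0$,
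$$\frac{s}{1+sg}-\frac1{1+g}\ge\frac{1-1/s}{(1+g)^2}.$$
Together with (F2), this gives
$$s\mathcal A(sR)\succeq\mathcal A(R)+\nu(1-1/s)R^{-1}.\tag{14}$$

(a) Let $s$ be the least number with $R'\preceq sR$. We may assume $s>1$. Since $\mathcal A$ reverses order,
$$(1+\epsilon)sR'^{-1}\succeq\tau I+s\mathcal A(sR)\succeq\big(1-\epsilon+\nu(1-1/s)\big)R^{-1}.$$
By minimality of $s$, the matrix $sR'^{-1}-R^{-1}$ has a null vector. Testing on it gives $\nu(1-1/s)\le2\epsilon$, which proves (a).

(b) By (14) with $s=2$, we have $\mathcal A(2R)^{-1}\preceq2R$. The iterates of the order-preserving map $H\mapsto\mathcal A(H)^{-1}$, started at $0$, therefore increase and stay below $2R$. The first iterate is $I$, and the limit solves (7). ∎

### D. Proof of Lemma 4

*Step 1: condition (R).* Since $1+q_\pm\rho_\pm=q_\pm$, (F1) gives
$$\mathcal A(q_+I)\succeq(q_+^{-1}-o(1))I,\qquad \mathcal A(q_-I)\preceq(q_-^{-1}+o(1))I .$$
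Lemma 3(b) provides a bounded solution $Q$. Lemma 3(a), applied to $(R,R')=(q_+I,Q)$ and to $(Q,q_-I)$, gives the two-sided estimate.

*Step 2: stability or (6).* Let $R=\mathbb E(\widehat C+\tau I)^{-1}$. It suffices to show $\limsup_N\|R\|\le L$ with $L$ independent of $\tau$. Indeed, Lemma 2 then gives $\mathcal A(R)\succeq(1-(L+1)\tau-o(1))R^{-1}$, and Lemma 3(b) applies for a small fixed $\tau$.

Assume stability. The expected squared Frobenius norm of $\bar Z$ is at most $D/(N\min_k\pi_k)$. By (13), there is $L$ such that $\|\widehat C^{-1}\|\le L$ with probability at least $1/2$. On this event $\|(\widehat C+\tau I)^{-1}\|\le L$. The concentration in Lemma 2 forces $\|R\|\le L+o(1)$.

Assume (6) instead, and let $\alpha<1-\gamma$ be its left side. Let $r_i,u_i$ be the eigenpairs of the upper-left $D\times D$ block of $R$. Put
$$\theta=\frac1N\sum_ir_i,\qquad Y=\frac1{N\theta}\sum_ir_i1\{|u_i^\top z|>s_0\},\qquad \varphi(g)=\frac g{1+g}.$$
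Then $Y\in[0,1]$ and $\mathbb EY\ge1-\alpha$. As $\|R\|\le1/\tau$, the label coordinates contribute $o(1)$ in mean to $y^\top Ry/N$. Lemma 2 and concavity of $\varphi$ give
$$\gamma+o(1)\ge\frac{\operatorname{Tr}(R\mathcal A(R))}N=\mathbb E\varphi\Big(\frac{y^\top Ry}N\Big)\ge\mathbb E\varphi(s_0^2\theta Y)-o(1)\ge(1-\alpha)\varphi(s_0^2\theta)-o(1).$$
So $\limsup_N\operatorname{Tr}R/N$ is bounded independently of $\tau$. By (F3) and Lemma 2, so is $\limsup_N\|R\|$.

*Step 3: the smallest eigenvalue.* Take $\nu$ from Lemma 3 for a bound on $\|Q\|$, and put $\epsilon=\nu/8$. Let $\mathcal I$ contain $\lceil(1-\epsilon)\pi_kN\rceil$ examples of each class $k$, and define $G,R$ as in Lemma 2. For fixed $\tau$ and large $N$, that lemma gives $R^{-1}\succeq(1-\epsilon)\mathcal A(R)$. Lemma 3(a) then gives $R\preceq2Q$.

Changing one example changes $\operatorname{Tr}G$ by at most $1/\tau$. By Proposition 2(a), outside an exponentially unlikely event, $\operatorname{Tr}G\le L_1N$ with $L_1$ independent of $\tau$. Condition on such an outcome of $(y_j)_{j\in\mathcal I}$, and set
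$$\mathcal K=\{v:\|v\|=1,\ v^\top G^{-1}v\le2\tau\}.$$
Unit vectors outside $\mathcal K$ satisfy $v^\top\widehat Cv>\tau$.

Now let $\varphi(s)=\min(|s|,1)$. By (A) and $\mathbb E(v^\top y)^2=1$, there is $\kappa_2>0$ with $\mathbb E\varphi(v^\top y)\ge\kappa_2$ for all unit $v$. Hence
$$Z_v=\frac1N\sum_{j\notin\mathcal I}\varphi(v^\top y_j)\quad\text{satisfies}\quad\mathbb EZ_v\ge\epsilon\kappa_2/2 .$$
The vector $\zeta=\frac1N\sum_{j\notin\mathcal I}\epsilon_jy_j$, with random signs $\epsilon_j$, has $\mathbb E\zeta\zeta^\top\preceq I/N$. By Proposition 2(b),
$$\mathbb E\sup_{v\in\mathcal K}|Z_v-\mathbb EZ_v|\le4\sqrt{2\tau}\;\mathbb E\|G^{1/2}\zeta\|\le4\sqrt{2\tau L_1}.$$
Fix $\tau$ so that this is at most $\epsilon\kappa_2/8$. By Proposition 2(a), outside an exponentially unlikely event, $Z_v\ge\epsilon\kappa_2/4$ throughout $\mathcal K$. Cauchy–Schwarz then gives $v^\top\widehat Cv\ge Z_v^2\ge(\epsilon\kappa_2/4)^2$ on $\mathcal K$. ∎

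### E. Proof of Lemma 5

The linear map $\mathcal L(H)=Q\mathcal B(H)Q$ preserves order. By (7) and (F2),
$$\mathcal L(Q)=Q\,\mathbb E[(a-a^2)yy^\top]\,Q\preceq Q-I\preceq(1-1/\|Q\|)Q .$$
So $\mathcal L$ contracts the norm $\|Q^{-1/2}HQ^{-1/2}\|$ by the factor $1-1/\|Q\|$. This norm lies between $\|H\|/\|Q\|$ and $\|H\|$. Existence, uniqueness and (9) follow. The series $T=\sum_{m\ge0}\mathcal L^m(Q^2)$ gives $Q\preceq Q^2\preceq T\preceq\|Q\|^2Q$.

For small fixed $\tau$, let $R_\tau=Q-\tau T\succeq Q/2$. Put $\eta=y^\top Ty/N$. Since $0\le a\eta\le\|Q\|^2$, we have uniformly in $y$
$$\frac1{1+y^\top R_\tau y/N}=\frac a{1-\tau a\eta}=a+\tau a^2\eta+O(\tau^2).$$
Also $R_\tau^{-1}=Q^{-1}+\tau Q^{-1}TQ^{-1}+O(\tau^2)$. By (7) and (8),
$$R_\tau^{-1}=\tau I+\mathcal A(R_\tau)+O(\tau^2).$$
By Lemma 2, $\bar G=\mathbb E(\widehat C+\tau I)^{-1}$ satisfies the same equation with error $o(1)$. Lemma 3(a) gives $\bar G\preceq(1+O(\tau^2)+o(1))R_\tau$. In particular $\frac12I\preceq\bar G\preceq2\|Q\|I$, so we may exchange the roles of the two matrices. With Lemma 2 and polarization,
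$$u^\top(\widehat C+\tau I)^{-1}v=u^\top(Q-\tau T)v+O(\tau^2)+o(1),$$
where the constant in $O(\tau^2)$ is independent of $\tau$.

On the event of Lemma 4, $(\widehat C+\tau I)^{-1}=\widehat C^{-1}-\tau\widehat C^{-2}+O(\tau^2)$. Compare the two expansions, letting $N\to\infty$ and then $\tau\to0$ along a sequence. This gives the first limit. Substituting it back and dividing by $\tau$ gives the second. ∎

### F. Proof of Lemma 6

*Step 1: two invariance properties of $\mathcal C$.* The set $\mathcal C$ is preserved when the second or third coordinate is decreased. Let $\mathbf v=(h,s,t)\in\mathcal C$. By (11), $s\le q_+h$ and $t\le q_+^2h$. As $(q_+,q_+^2,q_+^3)\in\mathcal C$, this gives $(q_+/h)\mathbf v\in\mathcal C$. By convexity,
$$m_0\mathbf v\in\mathcal C\quad\text{for }1\le m_0\le q_+/h.\tag{15}$$

Define $F(g,\eta)=\big(1+g,\ (1+g)^2,\ (1+g)^2+\eta\big)$. Its first coordinate is affine and the others are convex. So $F^{-1}(\mathcal C)$ is closed, convex, and preserved when $\eta$ is decreased. By (2), it contains every $\rho_-(q_m,t_m)$, and it contains $\rho_+(q_+,q_+^3)$. Hence it contains both $\rho_-(h,t)$ and $(\rho_+q_+/h)(h,t)$. Since $h\le q_+$, convexity gives
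$$F(rh,rt)\in\mathcal C\quad\text{for }r\in[\rho_-,\rho_+].\tag{16}$$

*Step 2: representation of the limit points.* Let $\mathcal N$ be the compact set of all limit points in the statement, over all sequences of unit vectors. For a unit vector $u$, put $\beta=a\,y^\top Qu$, $g=y^\top Qy/N$ and $\eta=y^\top Ty/N$. By (F2), (7) and (8),
$$\mathbb E\beta^2\ge1,\qquad (u^\top Qu,\,u^\top Q^2u,\,u^\top Tu)=\mathbb E[\beta^2F(g,\eta)].$$
Let $r=\|y\|^2/N$, and let $(h',s',t')$ be the triple of the unit vector $y/\|y\|$. Then $g=rh'$ and $\eta=rt'$.

By (R), there are $\epsilon_N\to0$ such that $r\in[\rho_--\epsilon_N,\rho_++\epsilon_N]$ with probability tending to one. Each integrand above is $(y^\top Qu)^2$ times a bounded factor. By (F1), restricting to this event changes the expectations by $o(1)$.

The restricted laws of $(r,h',s',t')$, weighted by $\beta^2$, have bounded masses and supports. Passing to a weak limit, we obtain for each $(h,s,t)\in\mathcal N$ a measure $\Theta$ on $[\rho_-,\rho_+]\times\mathcal N$, of mass $m_0\ge1$, such that
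$$(h,s,t)=\int F(rh',rt')\,d\Theta.\tag{17}$$

*Step 3: contraction.* By Lemma 4, points of $\mathcal N$ satisfy $h\in[q_-,q_+]$ and $s\le(q_-+q_+)h-q_-q_+$. The last expression equals $\mathbb Eq_J^2$ for $J\in\{0,\infty\}$ with $\mathbb Eq_J=h$. So there is a least $\theta\ge0$ such that $(h,s,t-\theta h)\in\mathcal C$ for all $(h,s,t)\in\mathcal N$.

By (16), $F\big(rh',r(t'-\theta h')\big)\in\mathcal C$ on the support of $\Theta$. By (17), $\int rh'\,d\Theta=h-m_0$. Averaging with respect to $\Theta/m_0$ and applying (15) gives
$$\big(h,\ s,\ t-\theta(h-m_0)\big)\in\mathcal C .$$
Now $h-m_0\le h-1\le\rho_+h$. Minimality gives $\theta\le\rho_+\theta$, so $\theta=0$. ∎

### G. Proof of Lemma 7

We realize (2) by a chain of increasingly rare subpopulations. Assume first that $\rho_-<\rho_+$. By continuity, we may suppose that $J$ takes values in a finite set $\{0,\dots,n\}$.

*Step 1: a finite-dimensional model.* Let $\mathcal H$ have coordinates $(m,i)\in\{0,\dots,n\}\times\{1,2\}$. Let $Q_*,T_*$ be diagonal on $\mathcal H$ with entries $q_m,t_m$. Put $u_{m,1}=\sqrt{\mathbb P(J=m)}$ and $u_{m,2}=0$. Then $u^\top Q_*u=h$, $u^\top T_*u=t$ and $\|(Q_*-hI)u\|^2\ge\sigma^2$.

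Combining $(Q_*-hI)u$ with a vector supported on $i=2$ gives a unit vector $u'\perp u$ with $u'^\top Q_*u=\sigma$. Set
$$f=\frac{\sqrt\lambda\,u-u'}{\sqrt{1+\lambda}},\qquad \ell=\frac{u+\sqrt\lambda\,u'}{\sqrt{1+\lambda}},\qquad b=\sqrt\lambda f+\ell .$$
The vectors $f,\ell$ are orthonormal. By the identity in (12), the quotient in (3) equals
$$\frac{(f^\top Q_*b)^2}{b^\top T_*b-(\ell^\top Q_*b)^2}.\tag{18}$$
After an arbitrarily small rotation of the pair and sign changes of coordinates, all entries of $\ell$ are positive.

*Step 2: the distributions.* Fix a small $\varepsilon\in(0,\rho_+-\rho_-)$, and let $\pi_1=\varepsilon^{2n+1}$. Each example has a hidden state $(m,i)$. Its probability is $\ell_{m,i}^2$ in class 1 and is proportional to $\varepsilon^{2m}$ in class 2. The overall probability $\alpha_m$ of type $m$ satisfies $\alpha_m\sim\varepsilon^{2m}$ as $\varepsilon\to0$.

Put $r_{00}=\rho_+$. For $m\ge1$ put $r_{mm}=\varepsilon$ and $r_{m,m-1}=\rho_-$. All other $r_{ml}$ are zero. Let $d_l=\sum_m\alpha_mr_{ml}$. The residual $z$ has blocks $l=0,\dots,n$ of dimensions $\lceil d_lN\rceil$. Given the label and the state, these coordinates are independent, with law $\mathcal N(0,r_{ml}/d_l)$ in block $l$.

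Let $\mathcal V$ be the $L^2$ space of functions of the label and the state. As further coordinates of $z$, take an orthonormal basis of the functions in $\mathcal V$ that have mean zero in both classes. With the label coordinates of $y$, they form an orthonormal basis of $\mathcal V$. We identify vectors in these coordinates with functions in $\mathcal V$. Then $\mathbb Ezz^\top=I$, and (A′) and (R) hold for each fixed $\varepsilon$.

The map
$$\iota x=1\{k=1\}\,\frac{x_{m,i}}{\ell_{m,i}\sqrt{\pi_1}}$$
is an isometry from $\mathcal H$ into $\mathcal V$. Since $f\perp\ell$, the function $\iota f$ has mean zero in both classes. Take it as the first coordinate $e_1$, and separate the class means along it with $\lambda_1=\lambda$. For the appropriate sign of the mean difference, $\ell_1=\iota\ell+O(\sqrt{\pi_1})$. The other label direction is the constant function, whose inner product with $\iota x$ is $\sqrt{\pi_1}\,\ell^\top x$.

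*Step 3: computing $Q$ and $T$.* The law of $y$ is invariant under orthogonal maps of each block. By uniqueness, $Q$ and $T$ are block diagonal and scalar on each block. Along any subsequence of $N$ on which these scalars converge, denote their limits by $q'_l\le q_+$ and $t'_l\le q_+^3$. Given type $m$, in probability,
$$1/a\to\xi_m=1+\sum_lr_{ml}q'_l,\qquad y^\top Ty/N\to\eta_m=\sum_lr_{ml}t'_l .$$
Equations (7) and (8), with (F1), give
$$\frac1{q'_l}=\sum_m\frac{\alpha_mr_{ml}}{d_l}\,\frac1{\xi_m},\qquad \frac{t'_l}{q_l'^2}=1+\sum_m\frac{\alpha_mr_{ml}}{d_l}\,\frac{\eta_m}{\xi_m^2}.$$
The space $\mathcal V$ is closed under multiplication by functions of $m$. So the same equations show that, on $\mathcal V$, $Q$ and $T$ converge to multiplication by $\xi_m$ and by $\xi_m^2+\eta_m$.

Now let $\varepsilon\to0$. The weights $\alpha_mr_{ml}/d_l$ concentrate on $m=l$. Hence $q'_l-\xi_l\to0$ and $t'_l-\xi_l^2-\eta_l\to0$. For $l=0$, the limiting equations are $q_0'=1+\rho_+q_0'$ and $t_0'=q_0'^2+\rho_+t_0'$. For $l\ge1$, they are the recursion (2). Thus $\xi_m\to q_m$ and $\xi_m^2+\eta_m\to t_m$.

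By (10), every limit point of $\delta_1=(e_1^\top w_1)^2/\|w_1\|^2$ is therefore as close to (18) as we wish, once $\varepsilon$ is small.

*Step 4: equal priors.* Let $J\in\{0,\infty\}$, which also covers the case $\rho_-=\rho_+$. Use only these two types, each with its own block, and set $r_{00}=\rho_+$ and $r_{\infty\infty}=\rho_-$. Omit any block of radius zero. Give both classes prior $1/2$ and state probabilities $\ell_{m,i}^2$. Let $\iota x=\pm x_{m,i}/\ell_{m,i}$, with the sign given by the class.

Then $\iota f$ has mean zero in both classes, $\iota\ell=\ell_1$, and $\iota\mathcal H$ is orthogonal to the constants. Step 3 gives $\xi_m=q_m$ and $\xi_m^2+\eta_m=t_m$ exactly, so $\delta_1$ converges to (18). ∎

### H. Proof of Lemma 8

(a) By (8), $\Gamma=Q(\Pi+\mathcal B(T))Q\succeq0$. Given $\epsilon>0$, Markov's inequality and (F1) provide $a_0\in(0,1]$ with $\mathbb E[1\{a<a_0\}yy^\top]\preceq\epsilon I$. Since $T\succeq Q\succeq I$,
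$$\mathcal B(T)\succeq\mathbb E[a(1-a)yy^\top]\succeq a_0(I-Q^{-1}-\epsilon I)\succeq a_0\big((I-Q^{-1})^2-\epsilon I\big).$$
Hence, for every $b$,
$$b^\top\Gamma b\ge a_0\big(\|\Pi Qb\|^2+\|Qb-b\|^2-\epsilon\|Qb\|^2\big)\ge a_0\big(\tfrac12\|\Pi b\|^2-\epsilon\|Q\|^2\|b\|^2\big).$$
On the column space of $B$ we have $\|\Pi b\|^2\ge\frac{\lambda_c}{1+\lambda_c}\|b\|^2$, and $B^\top B\succeq I$. A small $\epsilon$ gives the claim.

(b) First, $\mathbb E(1-a)=\operatorname{Tr}(Q\mathcal A(Q))/N=p/N$. On symmetric matrices, define the symmetric bilinear form
$$\langle H,H'\rangle=\operatorname{Tr}(HQ^{-1}H'Q^{-1})-\operatorname{Tr}(H\mathcal B(H')).$$
It is positive semidefinite. Indeed, $(y^\top Hy)^2\le(y^\top Qy)(y^\top HQ^{-1}Hy)$ gives
$$\operatorname{Tr}(H\mathcal B(H))\le\mathbb E[a\,y^\top HQ^{-1}Hy]=\operatorname{Tr}(HQ^{-1}HQ^{-1}).$$
By (8), $\langle H,T\rangle=\operatorname{Tr}H$ for all $H$. Cauchy–Schwarz now gives
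$$(\operatorname{Tr}Q)^2\le\langle Q,Q\rangle\operatorname{Tr}T=\big(p-N\,\mathbb E(1-a)^2\big)\operatorname{Tr}T .$$
Substitute $\mathbb E(1-a)^2=p^2/N^2+\operatorname{Var}a$. ∎

### I. Proof of Corollary 1

Choose signs so that the normalized class means are $\pm\sqrt{\lambda_1}e_1$ and $v_1=(1,-1)^\top/\sqrt2$. In these coordinates the classifier has normal vector $w_1$ and threshold $w_1^\top(\bar z_1+\bar z_2)/2=\sqrt\pi^\top\bar Z^\top w_1$.

By (13), the label coordinates of $\widehat C^{-1}b_1$ are $-v_1-\bar Z^\top w_1$. By Lemmas 4 and 5 they converge to $-v_1/(1-\gamma)$. Since $v_1\perp\sqrt\pi$, the threshold tends to zero.

By the proof of Theorem 1(iv), whose limits for $w$ also hold when $\gamma=0$, each class mean lies on the correct side of the boundary at a distance tending to
$$d=\lambda_1\sqrt{(1-\gamma)/(\lambda_1+\gamma)} .$$
The class variances $s_1^2,s_2^2$ along $w_1/\|w_1\|$ average to one. Cantelli's inequality and concavity give
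$$P\le\frac12\sum_{k=1}^2\frac{s_k^2}{s_k^2+d^2}+o(1)\le\frac1{1+d^2}+o(1).\qquad∎$$

## VI. Conclusion

Under uniform integrability of the squared marginals, the generalization ability of FLDA is controlled by the Mahalanobis radius. If the radius concentrates, the Gaussian value of the discrimination power is exact, whatever the class covariances and the dependence among features. If it varies within a known range, $\Psi$ is the best guarantee in terms of that range and $\lambda_i$, and it vanishes below an explicit threshold. Convergence rates, a growing number of classes, and the optimal bound for general prescribed priors are not treated here.
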